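# Differentially Private Stochastic $k$-PCA at the Optimal Rate for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

From $n$ i.i.d. random $d\times d$ matrices with mean $\Sigma$, we want to release, under $(\varepsilon,\delta)$-differential privacy, a $k$-dimensional subspace that captures nearly as much variance as the top eigenspace of $\Sigma$. Düngler and Sanyal gave algorithms whose error shrinks with the randomness in the data. Their bounds are governed by an eigengap, while recent gap-free bounds treat $k=1$ and ignore the shape of the spectrum. We determine the error as an explicit function of all the eigenvalues, up to polylogarithmic factors. A polynomial-time algorithm attains this rate for every $k$ from $\tilde O(\sqrt k/\varepsilon)$ samples on, with no eigengap and no knowledge of the eigenvalues. A matching lower bound holds at every spectrum, after widening the $k$-th gap by at most the error itself. Under the hypotheses of the $k$-DP-PCA theorem, our error is smaller by a factor $\sqrt{k(\kappa'+k^2)}$ up to logarithms, where $\kappa'$ is the inverse relative gap.

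## 1 Introduction

In stochastic $k$-PCA one observes independent matrices $A_1,\dots,A_n$ with mean $\Sigma$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$. The task is to find a $k$-dimensional subspace that retains a $1-\zeta^2$ fraction of the largest possible variance. Under differential privacy (DP), one also wants the privacy noise to scale with the fluctuations $A_i-\Sigma$ rather than with the size of $A_i$.

Liu et al. [16] achieved this for $k=1$. The main theorem of Düngler and Sanyal [6] covers every $k$ and gives

$$\zeta=\tilde O\Big(\kappa'\Big(\sqrt{\frac{Vk}{n}}+\frac{\gamma dk\sqrt{\log(1/\delta)}}{\varepsilon n}\Big)\Big),\qquad \kappa'=\frac{\lambda_1}{\min_{i\le k}(\lambda_i-\lambda_{i+1})}. \tag{1}$$

Here $V$ and $\gamma$ measure the fluctuations. Among other conditions, the theorem needs $n\gtrsim e^{\kappa'^2}+\sqrt d/\varepsilon$.

Their later block algorithm [7] removes the exponential condition and uses only $\kappa=\lambda_1/(\lambda_k-\lambda_{k+1})$. Its Frobenius error has privacy term $\kappa^{3/2}\gamma dk/(\varepsilon n)$, and it needs $n\gtrsim\kappa^{3/2}k^{3/2}d/\varepsilon$. Without a gap, Gu et al. [11] and Ene and Nguyen [10] obtain $\zeta^2=\tilde O(\sqrt{d/n}+d/(\varepsilon n))$ for $k=1$ and Gaussian vectors.

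Each of these bounds treats all $d$ directions as if they were as hard as the hardest one.

**Example 1 (A near tie).** Let $k=1$ and $A_i=x_ix_i^\top$, where $x_i$ is Gaussian with spectrum $(1,1-\Delta,0,\dots,0)$. For small $\Delta$, the results above give at best $\zeta^2=\tilde O(\sqrt{d/n}+d/(\varepsilon n))$. Yet only one direction competes with the top one. Theorem 1 gives, for every $\Delta$,

$$\zeta^2=\tilde O\Big(\frac1{\sqrt n}+\frac1{\varepsilon n}+\frac dn+\frac{d^2}{\varepsilon^2n^2}\Big).$$

For $n=d^2$ and $\varepsilon=d^{-1/2}$, this is $d^{-1}$ instead of $d^{-1/2}$.

**Our Contributions.** We identify a rate $\mathcal R$ that depends on the whole spectrum, and prove three things.

1. A polynomial-time algorithm, private on all inputs, loses variance $\tilde O(\mathcal R)$ for every spectrum and every $k$ (Theorem 1).
2. This improves (1) under weaker hypotheses, and gives a gap-free bound with adaptive noise for every $k$ (Corollaries 1 and 2).
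3. The rate is optimal spectrum by spectrum (Theorem 2). With a positive gap and large $n$, the price of privacy at noise level $\sigma$ is

$$\frac{\sigma^2}{\varepsilon^2n^2}\Big(\sum_{a\le k<b}(\lambda_a-\lambda_b)^{-1/2}\Big)^2 .$$

Section 2 fixes the model, Section 3 states the results, and Section 4 gives the lemmas behind them. Section 5 discusses earlier work and limitations. The remaining proofs are in the appendix.

## 2 Problem formulation

Fix $1\le k<d$. The gap $\Delta_k=\lambda_k-\lambda_{k+1}$ may be zero. We identify a subspace with a matrix of orthonormal columns spanning it. For symmetric $B$, let $\Phi_k(B)$ be the sum of its $k$ largest eigenvalues. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log(nd/\delta)$.

**Definition 1 (Utility).** The *excess* of a $k$-dimensional subspace $U$ is $\mathrm{Ex}_B(U)=\Phi_k(B)-\langle UU^\top,B\rangle$. As in [6], $U$ is *$\zeta$-approximate* if $\mathrm{Ex}_\Sigma(U)\le\zeta^2\Phi_k(\Sigma)$.

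**Definition 2 (Privacy).** Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is $(\varepsilon,\delta)$-DP if its output laws are $(\varepsilon,\delta)$-close on any two inputs that differ in one sample.

Our algorithm ignores the order of the samples. Padding or subsampling the input to a public size $n$ therefore gives the add/remove guarantee of [6] with the same parameters.

**Assumption B.** The $A_i\in\mathbb R^{d\times d}$ are i.i.d. with symmetric mean $\Sigma\succeq0$. With $E_i=A_i-\Sigma$, $q=\ln(10^4nd^3)$ and some $\sigma>0$:

- **B.1** $\max\{\|\mathbb E E_iE_i^\top\|_2,\|\mathbb E E_i^\top E_i\|_2\}\le v$.
- **B.2** $\mathbb E|u^\top E_iw|^q\le\sigma^q$ for all unit vectors $u,w$.

B.2 implies B.1 with $v=d\sigma^2$. Both conditions survive replacing $A_i$ by $(A_i+A_i^\top)/2$, so in the upper bound we take the samples to be symmetric.

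Assumption A.3 of [6] is B.1 with $v=\lambda_1^2V$. Their A.4, normalised as in [7], gives $\mathbb E\exp\big((|u^\top E_iw|/K\gamma\lambda_1)^{1/a}\big)\le2$. This implies B.2 with $\sigma=O_a(K\gamma\lambda_1q^a)$. We treat $K$ and $a$ as constants. We need neither their gap condition nor their almost sure bound.

**Definition 3 (The rate).** A *window* is a pair $1\le p\le k$, $1\le r\le d-k$. It stands for the $p$ eigenvalues just above the cut at $k$ and the $r$ just below it. With $m=\min(p,r)$, put

$$\Delta_{p,r}=\lambda_{k-p+1}-\lambda_{k+r},\qquad \mathcal E_{p,r}=\frac{\min\{vm,\sigma^2pr\}}n+\Big(\frac{\sigma pr}{\varepsilon n}\Big)^2,$$

$$\mathcal R=\max_{p,r}\ \min\Big\{\frac{\mathcal E_{p,r}}{\Delta_{p,r}},\ \sqrt{m\,\mathcal E_{p,r}}\Big\}.$$

Division by zero gives $\infty$. Directly from the definition, every window satisfies

$$\mathcal E_{p,r}\le\mathcal R\,(\Delta_{p,r}+\mathcal R/m). \tag{2}$$

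## 3 Main Results

### 3.1 Our Algorithm

The algorithm deflates from both ends of the spectrum and uses all samples in every round. It keeps an orthogonal decomposition $\mathbb R^d=U_+\oplus W\oplus U_-$ into accepted, undecided and rejected directions. Each round releases Gaussian vectors whose *covariance* is a spectral filter of the sample mean on $W$.

**Filters.** For $\mu\in\mathbb R$ and $t>0$ define

$$\rho(x)=t+|x-\mu|,\qquad h(x)=\big(t+(\mu-x)_+\big)^{-3/2},\qquad\psi(x)=\rho(x)^{-1/2}.$$

For symmetric $X$ and $H$, define a local norm and a size:

$$\|H\|_{X,t}=3\,\|h(X)^{1/2}H\,\psi(X)^{1/2}\|_F,\qquad\Theta_t(X)=\sqrt{\operatorname{tr}h(X)\cdot\operatorname{tr}\psi(X)}.$$

We omit $t$ when it is clear. Write $h_i,\rho_i,\psi_i$ for the values at the $i$-th largest eigenvalue of $X$. For a rank $j$, let $j'=j+\lfloor j/8\rfloor$ and $j''=j'+\lfloor j/4\rfloor$. The two moves of the algorithm have cost certificates

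$$c_{\rm peel}(X)=\frac{\sum_{i>j}(\rho_1+\rho_i)h_i}{\sum_ih_i},\qquad c_{\rm shrink}(X)=\frac{\sum_{i>j'}(\rho_1+\rho_i)h_i}{j\,h_j}.$$

**Parameters.** Decreasing $\delta$ if necessary, assume $\delta\le10^{-4}/n$. Let $\Pi=(nd)^{C_0}$ and $\ell=\lceil C_1\ln(nd/\delta)\rceil$, where first $C_0$ and then $C_1$ are chosen as large absolute integers. Set

$$\varepsilon_j=\frac{\varepsilon}{\ell\sqrt j},\quad N_j=\frac\ell{\varepsilon_j},\quad\theta_j=\frac1{100\,\ell N_j},\quad R_j=n\theta_j,\quad\bar\Theta_j=\frac{R_j}{1200\,\sigma}.$$

The routine $\mathrm{Select}_j$ draws a threshold $N_j/2+\mathrm{Lap}(4/\varepsilon_j)$. It returns the first item of a list whose score, plus fresh $\mathrm{Lap}(8/\varepsilon_j)$ noise, is below the threshold. If there is none, the whole algorithm *aborts*, meaning that it returns a fixed subspace.

**Algorithm 1 (Filtered deflation).** Input: $A_1,\dots,A_n$, $k$, $\varepsilon$, $\delta$, $\sigma$.

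1. Abort if $R_k<4$. Symmetrise the samples.
2. *Pilot.* Run Algorithm 2 on the $A_i$ with $j=1$, the norms $\|H\|_{X,t}=\|H\|_F/t$, and $t=6\sigma d$. Call the result $(X,N)$. Run $\mathrm{Select}_1$ on the single score $N$. Release $\tilde A=X+3\sigma d\,(G+G^\top)$, where $G$ has i.i.d. standard normal entries.
3. Set $W=\mathbb R^d$ and $U_\pm=\{0\}$. Write $k_+=k-\dim U_+$ and $k_-=d-k-\dim U_-$. While $j=\min(k_+,k_-)\ge1$:
   - (a) Take a sign $o$ with $k_o=j$, and put $B_i=o\,W^\top A_iW$. Let $\tilde\nu_1\ge\tilde\nu_2\ge\dots$ be the eigenvalues of $o\,W^\top\tilde AW$, and let $\Gamma=\tilde\nu_1-\tilde\nu_{j'+1}+800\sigma d^2$.
   - (b) A *candidate* consists of a move (peel, or shrink if $j\ge8$) and numbers
   $$\tau=2^{a}\sigma^2/\Gamma,\qquad t=2^{b}\sigma^{4/3}\Gamma^{-1/3},\qquad\mu=\tilde\nu_1+c\,\Gamma/\Pi,$$
   for integers $|a|,|b|\le\log_2\Pi$ and $|c|\le\Pi$.
   - (c) For each candidate, run Algorithm 2 on the $B_i$ with its local norms to get $(X,N)$. Its score is
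   $$\min\Big\{N_j,\ \max\Big\{N,\ N_j\ln\frac{\Theta_t(X)}{\bar\Theta_j},\ N_j\ln\frac{c_{\rm move}(X)}\tau\Big\}\Big\}.$$
   - (d) Apply $\mathrm{Select}_j$ to the candidates in order of increasing $\tau$. Make the selected move with its own $h$ and $X$.
     - *Peel:* draw three vectors from $\mathcal N(0,h(X))$, and transfer the direction of the longest from $W$ to $U_o$.
     - *Shrink:* draw $j''$ such vectors, keep their span as the new $W$, and transfer its orthogonal complement in the old $W$ to $U_{-o}$.
4. Return $U_+$ if $k_+=0$, and $U_+\oplus W$ otherwise.

**Algorithm 2 (Stable mean).** Input: $B_1,\dots,B_n$, a rank $j$, a family of norms, and a width $t$. For any width $t'$, let $z_i=1+\|B_i-X\|_{X,t'}$ and $w_i=\min(1,R_j/z_i)$, and define

$$T_{t'}(X)=X+\frac1n\sum_iw_i(B_i-X),\qquad\mathsf N_{t'}(X)=\sum_i\min(1,z_i/R_j)^\ell .$$

1. Start from $X=B=\frac1n\sum_iB_i$. Let $a_0\ge0$ be the least integer with $2^{a_0}t\ge3\max_i\|B_i-B\|_F$.
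2. For $a=a_0,\dots,1$, replace $X$ by $T_{2^at}(X)$. Then apply $T_t$ a total of $\ell$ times.
3. If $\|T_t(X)-X\|_{X,t}\le\theta_j$, return $(X,\min\{N_j,\mathsf N_t(X)\})$. Otherwise return $(X,N_j)$.

We count real arithmetic operations and eigendecompositions. The expected running time is then polynomial in $n$, $d$ and $\log(2+\max_i\|A_i\|_F/\sigma)$.

### 3.2 Upper Bound

**Theorem 1 (Main Theorem).** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $1\le k<d$.*

**Privacy.** *Algorithm 1 is $(\varepsilon,\delta)$-DP on all inputs.*

**Utility.** *Suppose Assumption B holds and $n\ge400\,\ell^3\sqrt k/\varepsilon$. Then with probability at least $0.99$,*

$$\mathrm{Ex}_\Sigma(U)\le C\ell^{10}\,\mathcal R .$$

*Equivalently, $U$ is $\zeta$-approximate with $\zeta=\tilde O\big(\sqrt{\mathcal R/\Phi_k(\Sigma)}\big)$.*

*Remark.* Our power of $\log(1/\delta)$ is larger than the one in (1). Comparisons with earlier work therefore refer to the usual regime $\log(1/\delta)\le\mathrm{polylog}(nd)$. In that regime the sample-size condition of [6] implies ours, up to logarithms.

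**Corollary 1 (The setting of [6]).** *Under A.1, A.3 and A.4 of [6], and the sample-size condition of Theorem 1,*

$$\zeta=\tilde O\Big(\frac{\kappa'}{\sqrt{k(\kappa'+k^2)}}\Big(\sqrt{\frac{Vk}n}+\frac{\gamma dk}{\varepsilon n}\Big)\Big).$$

*Proof.* Let $\Delta=\lambda_1/\kappa'$. Then $\Delta_{p,r}\ge p\Delta$, so $\mathcal R\le\Delta^{-1}\big(v/n+\sigma^2d^2k/(\varepsilon n)^2\big)$. Also $\Phi_k(\Sigma)\ge\max(\lambda_1,k^2\Delta/2)\ge\Delta(\kappa'+k^2)/3$. ∎

**Corollary 2 (No gap, or one gap).** *Let $\omega=\sqrt{v/n}+\sigma d\sqrt k/(\varepsilon n)$. In the setting of Theorem 1,*

$$\mathrm{Ex}_\Sigma(U)=\tilde O\big(k\min\{\omega,\ \omega^2/\Delta_k\}\big).$$

*Proof.* Every window has $m\le k$ and $\mathcal E_{p,r}\le k\omega^2$. ∎

The first branch extends the gap-free rate of [10, 11] to all $k$, to matrix samples and to adaptive noise. The second branch, with (F5) in Appendix A, bounds the Frobenius error of $UU^\top$ by $\tilde O\big(\kappa(\sqrt{Vk/n}+\gamma dk/(\varepsilon n))\big)$. The privacy term of the block algorithm in [7] has $\kappa^{3/2}$ in place of $\kappa$. Example 1 shows that Theorem 1 can be polynomially better than both branches.

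**Adaptive noise.** The only distributional input to Algorithm 1 is $\sigma$, and a crude range for it suffices.

**Corollary 3 (Unknown noise level).** *Suppose we know only that $\sigma\in[\sigma_0,2^J\sigma_0]$. Then a variant of Algorithm 1 satisfies Theorem 1 with probability $0.98$, with additional factors polynomial in $J$ in the sample size and the error.*

### 3.3 Lower Bounds

**Theorem 2.** *Let $\varepsilon\le1$ and $\delta\le\varepsilon^2/d^2$. Fix $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $\sigma>0$, and compute $\mathcal R$ with $v=d\sigma^2$. There is a shift $\varsigma\in[0,\mathcal R]$, equal to zero if $\Delta_k\ge\mathcal R$, with the following property.*

*For every $(\varepsilon,\delta)$-DP algorithm there is a matrix $\Sigma$ with eigenvalues*

$$\lambda_1+\varsigma,\ \dots,\ \lambda_k+\varsigma,\ \lambda_{k+1},\ \dots,\ \lambda_d$$

*such that, on samples $A_i=\Sigma+\sigma G_i$ with standard Gaussian matrices $G_i$,*

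$$\Pr\big[\mathrm{Ex}_\Sigma(U)\le\mathcal R/1000\big]<0.99 .$$

These samples satisfy Assumption B with noise level $\sqrt q\,\sigma$, and the shift does not increase $\mathcal R$. So Theorems 1 and 2 match up to logarithms, even against algorithms that know the eigenvalues. Some shift is unavoidable, since every subspace has excess zero when $\Sigma=I$.

**Corollary 4 (Closed form).** *If $v=d\sigma^2$ and $\Delta_k\ge\mathcal R$, then up to a factor $O(\log^4d)$ the optimal rate $\mathcal R$ equals*

$$\frac{\sigma^2}n\sum_{a\le k<b}\frac1{\lambda_a-\lambda_b}+\frac{\sigma^2}{\varepsilon^2n^2}\Big(\sum_{a\le k<b}\frac1{\sqrt{\lambda_a-\lambda_b}}\Big)^2 .$$

*Proof.* A window contains $pr$ pairs with gap at most $\Delta_{p,r}$, so the expression is at least $\mathcal R$. Conversely, (2) gives $\mathcal E_{p,r}\le2\mathcal R\Delta_{p,r}$. Hence $\sigma^2/(n\Delta_{p,r})\le2\mathcal R/(pr)$ and $\sigma/(\varepsilon n\sqrt{\Delta_{p,r}})\le\sqrt{2\mathcal R}/(pr)$. Sum over $p$ and $r$. ∎

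## 4 Technical Results

The exponent $3/2$ in $h$ has a simple motivation. Giving variance $c$ to a direction at distance $b$ below the cut costs about $cb$ in excess. It costs a multiple of $1/(cb^2)$ in squared privacy loss. Balancing the two gives $c\propto b^{-3/2}$.

The noise thus has to follow the private eigenvectors of the data. The first two lemmas make this safe.

**Lemma 1 (Local norms).** *Fix $\mu$ and $t$, and let $\eta=\|X'-X\|_X<1$.*

- *(a) Passing from $X$ to $X'$ multiplies each of $\|H\|_X$, $\Theta(X)$, $h_i$ and $\rho_i$ by a factor in $[1-\eta,(1-\eta)^{-1}]$.*
- *(b) The eigenvalues $b_i$ of $h(X)^{-1}h(X')$ satisfy $\sum_i(b_i^{\pm1}-1)^2\le\eta^2/(1-\eta)^2$ for either sign.*
- *(c) Halving $t$ multiplies $\|H\|_X$ and $\Theta(X)$ by factors in $[1,2]$. Also $\|H\|_X\le3\|H\|_F/t$ and $\Theta(X)\le d/t$.*

**Lemma 2 (Stable mean).** *Let $R_j\ge4$. Let $(X,N)$ be the output of Algorithm 2, run with the local norms or the pilot norms.*

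- *(a) If $N<N_j$, the output $(X',N')$ on any neighbouring input satisfies $\|X'-X\|_{X,t}\le5\theta_j$ and $N'\le N+2$.*
- *(b) If $N<N_j$, every iterate to which a map $T_{t'}$ is applied lies within $1/8$ of $X$ in $\|\cdot\|_{X,t'}$.*
- *(c) If $\|B_i-B\|_{B,t}\le R_j/4$ for all $i$, then $X=B$ and $N\le1$.*

For utility, let $\bar A$ be the sample mean and let $\hat\Delta_{p,r}$ be its window gaps. The next lemma reduces the problem to PCA of $\bar A$.

**Lemma 3 (Sample and population).** *Under Assumption B there is $L_0=C\ell^4\mathcal R$ such that, with probability at least $0.998$, all subspaces $U$ and all windows satisfy*

$$\mathrm{Ex}_\Sigma(U)\le2\,\mathrm{Ex}_{\bar A}(U)+L_0,\qquad\mathcal E_{p,r}\le2\mathcal R\,(\hat\Delta_{p,r}+L_0/m).$$

The *value* of a state is the maximum of $\langle UU^\top,\bar A\rangle$ over $k$-dimensional $U$ with $U_+\subseteq U\subseteq U_+\oplus W$. The *cost* of a move is the drop in value. Costs are nonnegative, and if the algorithm does not abort they add up to the excess of the output for $\bar A$.

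Within a round, $B=o\,W^\top\bar AW$ has eigenvalues $\nu_1\ge\dots\ge\nu_D$, where $D=\dim W\ge2j$.

**Lemma 4 (Cost of a move).** *If the selected candidate has $X=B$, a peel has expected cost at most $9\,c_{\rm peel}(B)$. A shrink has expected cost at most $12j\,c_{\rm shrink}(B)$.*

**Lemma 5 (A good filter exists).** *Let $s=10^7\ell^4\sigma/(\varepsilon n)$, and let $\tau_*$ be the least $\tau>0$ such that*

$$s^2j\,i^2\le\tau\,(\nu_1-\nu_i+\tau)\qquad\text{for all }j'<i\le D. \tag{3}$$

*If $R_k\ge4$ and $\|\tilde A-\bar A\|_2\le200\sigma d^2$, then some candidate has $\Theta_t(B)\le\bar\Theta_j$ and $c_{\rm move}(B)\le\tau\le C\tau_*$.*

**Lemma 6 (Windows survive deflation).** *Suppose the total cost so far is at most $L$. For $p\le k_+$ and $r\le k_-$, let $\Delta^W_{p,r}$ be the window gap of $W^\top\bar AW$ at the cut $k_+$. Then*

$$\Delta^W_{p,r}\ge\hat\Delta_{\lceil p/2\rceil,\lceil r/2\rceil}-2L/m .$$

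Reusing the samples makes $W$ depend on them, which is the obstacle noted in [6]. Privacy itself controls this dependence.

**Lemma 7 (No clipping).** *Under Assumption B, the following two statements hold with probability at least $0.999$. First, $\|E_i\|_F\le3\sigma d$ for all $i$. Second, in every round and for all $\mu$ and $t$,*

$$\Theta_t(B)\le4\bar\Theta_j\quad\Longrightarrow\quad\max_i\|B_i-B\|_{B,t}\le R_j/4 .$$

Together the lemmas show that, while the total cost is below $L$, the expected cost of all rounds is $\tilde O(\sqrt{\mathcal RL})$. This is much smaller than $L$ for a suitable $L=\tilde O(\mathcal R)$, which closes the argument.

## 5 Related Work and Open problems

**Related Work.** The closest results are [6, 7, 10, 11, 16], compared above. Cai, Xia and Zha [5] treat the spiked covariance model. The refinement TAdaDPO in [7] uses an additional local model of the noise, and obtains the factor $\sqrt{\lambda_1\lambda_{k+1}}/\Delta_k$ for spiked Gaussian vectors. Assumption B does not see that structure, and we do not recover this factor when $\lambda_{k+1}\ll\lambda_1$. Without privacy, bounds in terms of all eigenvalues are due to Reiß and Wahl [18] and Wahl [20].

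Several of our tools are borrowed.

- Deflation for captured variance is analysed in [13] and used in [6].
- Gaussian noise with a data-dependent covariance appears in [1, 2]. Testing a stable estimator before sampling follows propose-test-release [8], as developed in [3, 15].
- The local norms and the halving of the width follow interior-point methods [17].
- The shrink move is the randomised range finder of [12].
- Using privacy to show that reused samples are not clipped is an idea from [10, 11].
- The weighted perturbation argument of Lemma 3 is in the spirit of [18].
- The lower bound combines Wahl's rotation argument [20] with the score attack [4].

What we add is the private rate, the filter and its local norm, the stable mean in that norm, and two-sided deflation.

**Open Problems.** We have not optimised the logarithms, and the $\sqrt{\log(1/\delta)}$ dependence of (1) is not recovered. The running time is a large polynomial, the algorithm does not stream, and we report no experiments. Theorem 2 concerns $v=d\sigma^2$. We do not claim optimality when $v$ is much smaller.

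## 6 Conclusion

The variance lost by private stochastic $k$-PCA is determined, up to logarithms, by the hardest window of eigenvalues around the cut. One algorithm attains this rate for all spectra, and its error vanishes with the noise in the data. The gap-dependent and gap-free bounds are two consequences of the same formula.

# Appendix

Appendix A collects standard facts. Appendix B proves Lemmas 1 and 2, Appendix C proves Lemma 3, and Appendix D proves Lemmas 4–6. Appendix E proves Lemma 7, Theorem 1 and Corollary 3. Appendix F proves Theorem 2.

## A Preliminaries

Put $\delta_0=\delta/(10d)$.

**(F1) Sparse vector** [9, Theorem 3.23]. If all scores have sensitivity at most 2, then $\mathrm{Select}_j$ is $(\varepsilon_j,0)$-DP.

Each Laplace variable exceeds $N_j/8$ in absolute value with probability at most $e^{-\ell/64}$. There are $O(\Pi^2)$ candidates, so for large $C_1$ none does, except with probability $\delta_0$. In that case the selected score is at most $3N_j/4$, and no score of at most 1 is passed over.

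**(F2) Composition** [14]. Suppose that, for every common history, step $i$ of two processes has $(\varepsilon^{(i)},\delta^{(i)})$-close laws with $\varepsilon^{(i)}\le1$. Let $S=\sum_i(\varepsilon^{(i)})^2$. Then for any $\delta'>0$ the transcripts are $\big(2S+\sqrt{2S\ln(1/\delta')},\ \delta'+\sum_i\delta^{(i)}\big)$-close.

**(F3) Gaussians.** Let $\beta\le1/2$. Each of the following pairs is $(\ell\beta,\delta_0)$-close:

- $\mathcal N(x,t^2I)$ and $\mathcal N(x',t^2I)$, if $\|x-x'\|\le\beta t$;
- $\mathcal N(0,M)$ and $\mathcal N(0,M')$, if the eigenvalues $b_i$ of $M^{-1}M'$ satisfy $\sum_i(b_i^{\pm1}-1)^2\le\beta^2$ for both signs.

In the first case the log-likelihood ratio is normal, with mean at most $\beta^2/2$ and variance at most $\beta^2$. In the second it is $\frac12\sum_i\big((b_i^{\pm1}-1)\xi_i^2-\ln b_i^{\pm1}\big)$ for standard normal $\xi_i$. By Bernstein's inequality, both are at most $C\beta\ln(1/\delta_0)\le\ell\beta$ with probability $1-\delta_0$.

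**(F4) Matrix sums** [19, Theorem I]. For independent, centred, symmetric $d\times d$ matrices $S_i$,

$$\mathbb E\Big\|\sum S_i\Big\|_2\le C\sqrt{\ln(2d)}\,\Big\|\sum\mathbb ES_i^2\Big\|_2^{1/2}+C\ln(2d)\big(\mathbb E\max_i\|S_i\|_2^2\big)^{1/2}.$$

**(F5) Projectors.** Write $P=UU^\top$ in an eigenbasis of $\Sigma$, and let $P_*$ project onto the first $k$ coordinates. Put $x_a=1-P_{aa}$ for $a\le k$ and $x_a=P_{aa}$ for $a>k$. From $P^2=P$ and $\operatorname{tr}P=k$ we get

$$x:=\sum_{a\le k}x_a=\sum_{a>k}x_a=\tfrac12\|P-P_*\|_F^2,\qquad\sum_{b\ne a}P_{ab}^2=x_a(1-x_a),$$

$$\mathrm{Ex}_\Sigma(U)=\sum_a|\lambda_a-\lambda_k|\,x_a\ \ge\ \Delta_k\,x .$$

## B Local norms and the stable mean

### Proof of Lemma 1

Part (c) is immediate from the formulas for $h$ and $\psi$.

We first show that, for $f\in\{h,\psi\}$ and all real $x,y$,

$$\frac{(f(x)-f(y))^2}{f(x)f(y)}\le\frac94(x-y)^2\big(h(x)\psi(y)+\psi(x)h(y)\big). \tag{4}$$

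For $f=h$ we may assume $a=t+(\mu-x)_+<b=t+(\mu-y)_+$. Then $b=\rho(y)$, and the left side is

$$\frac{(b^{3/2}-a^{3/2})^2}{(ab)^{3/2}}\le\frac94(b-a)^2a^{-3/2}b^{-1/2}\le\frac94(x-y)^2h(x)\psi(y).$$

For $f=\psi$ assume $a=\rho(x)\le b=\rho(y)$. The left side is $(\sqrt b-\sqrt a)^2/\sqrt{ab}\le(b-a)^2a^{-1/2}b^{-3/2}$. Since $h\ge\rho^{-3/2}$, this proves (4).

Let $H=X'-X$ and $M_f=f(X)^{-1/2}f(X')^{1/2}$. Let $\alpha\ge1$ be the largest among the singular values of $M_h$ and $M_\psi$ and their reciprocals.

Suppose $Xu=xu$ and $X'w=yw$. Then $u^\top Hw=(y-x)\,u^\top w$. Moreover, $\big(u^\top(M_f-M_f^{-\top})w\big)^2$ equals the left side of (4) times $(u^\top w)^2$. Summing over both eigenbases gives

$$\|M_f-M_f^{-\top}\|_F^2\le\tfrac94\Big(\|h(X)^{\frac12}H\psi(X')^{\frac12}\|_F^2+\|\psi(X)^{\frac12}Hh(X')^{\frac12}\|_F^2\Big)\le\alpha^2\eta^2 .$$

The last step uses $f(X')^{1/2}=f(X)^{1/2}M_f$.

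The left side is $\sum_i(s_i-1/s_i)^2$ over the singular values $s_i$ of $M_f$. Hence $\alpha-1/\alpha\le\alpha\eta$, that is, $\alpha^2\le1/(1-\eta)$. Since $|s_i^{\pm2}-1|\le\alpha|s_i-1/s_i|$, part (b) follows.

We also obtain $(1-\eta)f(X)\preceq f(X')\preceq f(X)/(1-\eta)$. This proves (a) for $\Theta$. It proves (a) for the norm because $\|G\|_X^2=9\operatorname{tr}(h(X)G\psi(X)G)$, and for $h_i$ because $h$ is nondecreasing.

It remains to treat $\rho_i$. Since $h\psi\ge\rho^{-2}$, we have $(\rho_a\rho_b)^{-1}\le(h_a\psi_b+\psi_ah_b)/2$. Thus $\|\rho(X)^{-1/2}H\rho(X)^{-1/2}\|_F\le\eta$, and so

$$X-\eta\rho(X)\preceq X'\preceq X+\eta\rho(X).$$

The maps $x\mapsto x\pm\eta\rho(x)$ are increasing, so the $i$-th eigenvalue moves by at most $\eta\rho_i$. As $\rho$ is 1-Lipschitz, (a) follows. ∎

### Proof of Lemma 2

We use only the norm statements of Lemma 1(a) and (c), which also hold for the pilot norms. Write $\theta=\theta_j$, $R=R_j$ and $\eta_0=1/(8\ell)$. Call sample $i$ *clipped* if $w_i<1$. Each clipped sample contributes 1 to $\mathsf N$.

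For (c), every width $t'\ge t$ has $z_i\le R/2$ at $X=B$. So all iterates equal $B$, and $N\le n2^{-\ell}\le1$.

Call $Y$ an *anchor* if $\mathsf N_t(Y)\le2N_j$ and $\|T_t(Y)-Y\|_{Y,t}\le3\theta$. We show that the algorithm ends near any anchor. Fix an anchor $Y$ and a width $t'=2^at$, and let $\mathcal B_{t'}=\{X:\|X-Y\|_{Y,t'}\le\eta_0\}$.

**Contraction.** All quantities in this step are at width $t'$. If $\eta=\|X'-X\|_X<1$, then Lemma 1(a) and the triangle inequality give

$$(1-\eta)\,z_i(X)\le z_i(X')\le z_i(X)/(1-\eta). \tag{5}$$

Since $\mathsf N_{t'}(Y)\le\mathsf N_t(Y)$, on $\mathcal B_{t'}$ we have $\mathsf N_{t'}\le(1-\eta_0)^{-\ell}\,2N_j\le\frac{16}7N_j$.

For $X,X'\in\mathcal B_{t'}$ we have $\eta\le2/7$, and

$$T(X')-T(X)=\frac1n\sum_i\big[(w_i'-w_i)(B_i-X)+(1-w_i')(X'-X)\big].$$

Only samples clipped at $X$ or $X'$ contribute, and there are at most $5N_j$ of them. By (5), $|w_i'-w_i|\le1.4\,\eta w_i$. Also $w_i\|B_i-X\|_X\le R$. So each term has $\|\cdot\|_X$-norm at most $1.4\eta R+\eta\le1.65\,\eta R$.

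Changing to $\|\cdot\|_Y$ costs a factor $(8/7)^2$. In that norm, $T_{t'}$ is therefore Lipschitz on $\mathcal B_{t'}$ with constant $11N_j\theta\le1/4$.

**Drift.** At $Y$, the weights at width $t'$ are at least those at width $t$, and they differ for at most $2N_j$ samples. Therefore

$$\|T_{t'}(Y)-Y\|_{Y,t'}\le2N_j\theta+3\theta\le3N_j\theta\le\eta_0/4 .$$

So $T_{t'}$ maps $\mathcal B_{t'}$ into the concentric ball of half the radius, which lies in $\mathcal B_{t'/2}$.

**Convergence.** At widths of at least $2^{a_0}t$, no sample is clipped at $B$. Starting from a larger $a_0$ therefore changes nothing, and we may assume that the first iterate lies in its ball. By induction,

$$\text{every iterate to which }T_{t'}\text{ is applied lies in }\mathcal B_{t'}. \tag{6}$$

At width $t$, each step satisfies $\|T_t(X)-Y\|_Y\le\frac14\|X-Y\|_Y+3\theta$. Since $4^{-\ell}\le1/n\le\theta$, the final iterate is within $5\theta$ of $Y$. By contraction its residual is at most $\frac87\cdot4^{-\ell}\cdot2\eta_0\le\theta$, so it passes the test in Step 3. By (5), its count is at most

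$$(1-5\theta)^{-\ell}\,\mathsf N_t(Y)\le\mathsf N_t(Y)+20\ell\theta N_j\le\mathsf N_t(Y)+1 .$$

**Conclusion.** Suppose $N<N_j$. Then $X$ has residual at most $\theta$ and count $N$, so it is an anchor for its own input. Now (6) gives (b). Replacing one sample adds at most $2R/n=2\theta$ to the residual of $X$ and at most 1 to its count. So $X$ is also an anchor for the neighbouring input, which gives (a). ∎

## C From the sample mean to the population

**Proof of Lemma 3.** Work in an eigenbasis of $\Sigma$, and let $\bar E=\bar A-\Sigma$. Define

$$g_*=\min_{1\le m\le\min(k,d-k)}(\Delta_{m,m}+L_0/m),\qquad\omega_a=g_*+|\lambda_a-\lambda_k|,\qquad\Omega=\operatorname{diag}(\omega_a).$$

Let $m_*$ attain the minimum. Apply (2) to the enlarged window $(p\vee m_*,r\vee m_*)$, whose gap is at most $\Delta_{p,r}+\Delta_{m_*,m_*}$. Since $L_0\ge\mathcal R$,

$$\mathcal E_{p,r}\le\mathcal E_{p\vee m_*,\,r\vee m_*}\le\mathcal R\,(\Delta_{p,r}+g_*). \tag{7}$$

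Say that the indices $k-r+1$ and $k+r$ have *position* $r$. Since $g_*\ge\Delta_{1,1}$, such an index $a$ has $2\omega_a\ge g_*+\Delta_{r,1}$ or $2\omega_a\ge g_*+\Delta_{1,r}$, respectively. So (7) gives

$$2\mathcal R\,\omega_a\ge\frac{m_*\min(v,\sigma^2r)}n+\Big(\frac{\sigma m_*r}{\varepsilon n}\Big)^2. \tag{8}$$

Split the positions on each side of the cut into at most $\ell$ dyadic ranges $[r,2r)$.

**Off-diagonal noise.** Let $\Xi=\sum_{a\le k<b}\bar E_{ab}^2/(\omega_a+\omega_b)$. On a block $[p,2p)\times[r,2r)$, Assumption B bounds the expected sum of the numerators by $\mathcal E_{p,r}$. By (7), every denominator there is at least $\mathcal E_{p,r}/\mathcal R$. Hence $\mathbb E\,\Xi\le\ell^2\mathcal R$.

**Weighted norm.** Apply (F4) to $S_i=\Omega^{-1/2}E_i\Omega^{-1/2}/n$. If $Q$ projects onto a range $[r,2r)$, then $\|\mathbb EE_iQE_i\|_2\le\min(v,\sigma^2r)$. By (8) and $g_*\ge L_0/m_*$,

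$$\Big\|\sum_i\mathbb ES_i^2\Big\|_2\le\frac{4\ell\mathcal R}{m_*g_*}\le\frac{4\ell\mathcal R}{L_0}.$$

Multiplying (8) by $\omega_a\ge L_0/m_*$ gives $\sigma/(n\omega_a)\le\sqrt{2\mathcal R/L_0}\,/\,r$. Thus $\sigma\operatorname{tr}\Omega^{-1}/n\le C\ell\sqrt{\mathcal R/L_0}$. Moreover,

$$\|S_i\|_2\le\frac{\operatorname{tr}\Omega^{-1}}n\max_{a,b}|(E_i)_{ab}|,\qquad\mathbb E\max_{i,a,b}(E_i)_{ab}^2\le(nd^2)^{2/q}\sigma^2\le e^2\sigma^2 .$$

So $\mathbb E\|\Omega^{-1/2}\bar E\,\Omega^{-1/2}\|_2\le C\ell^2\sqrt{\mathcal R/L_0}$. Take the constant in $L_0$ large. By Markov's inequality, with probability at least $0.998$,

$$-\Omega/100\preceq\bar E\preceq\Omega/100,\qquad\Xi\le L_0/100. \tag{9}$$

Assume (9) from now on.

**The windows.** The maps $x\mapsto x\pm(g_*+|x-\lambda_k|)/100$ are increasing. So the $a$-th eigenvalue of $\bar A$ is within $\omega_a/100$ of $\lambda_a$. Since $g_*\le\Delta_{p,r}+L_0/m$, this gives

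$$\hat\Delta_{p,r}+L_0/m\ge0.97\,(\Delta_{p,r}+L_0/m).$$

With (2), this proves the second claim.

**The excess.** Use the notation of (F5), and write $\mathrm{Ex}=\mathrm{Ex}_\Sigma(U)$. If $x>0$, put $m=\lceil x/2\rceil$. On each side of the cut, positions below $m$ carry mass at most $m-1<x/2$. Hence $\mathrm{Ex}\ge\Delta_{m,m}\,x/2$, and so $g_*x\le2\,\mathrm{Ex}+2L_0$. It follows that

$$y:=\sum_a\omega_ax_a=\mathrm{Ex}+2g_*x\le5\,\mathrm{Ex}+4L_0. \tag{10}$$

Now $\mathrm{Ex}\le\mathrm{Ex}_{\bar A}(U)+\langle\bar E,P-P_*\rangle$. The two diagonal blocks of $P-P_*$ are semidefinite, so by (9) they contribute at most $y/100$.

By (F5), $\sum_{a\le k<b}(\omega_a+\omega_b)P_{ab}^2\le y$. So the off-diagonal blocks contribute at most $2\sqrt{y\,\Xi}\le y/20+20\,\Xi$. Combining this with (9) and (10) gives $0.7\,\mathrm{Ex}\le\mathrm{Ex}_{\bar A}(U)+0.44L_0$. ∎

## D Analysis of filtered deflation

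### Proof of Lemma 4

Maximising $\langle UU^\top,\bar A\rangle$ is equivalent to maximising $\langle I-UU^\top,-\bar A\rangle$. So for either sign, the remaining problem is to maximise $\langle P,B\rangle$ over rank-$j$ projectors $P$ on $W$. A peel forces the range of $P$ to contain a vector. A shrink forces it to lie in a subspace. We work in an eigenbasis of $B$.

**Peel.** Write the chosen unit vector as $u=x\cos\phi+y\sin\phi$. Here $x$ and $y$ are unit vectors supported on the first $j$ and on the remaining coordinates. Replace $x$ by $u$ in the top eigenspace. This shows that the cost is at most

$$\sin^2\phi\,(x^\top Bx-y^\top By)\le\sum_{i>j}(\nu_1-\nu_i)u_i^2 .$$

We have $u_i^2\le3h_i\chi_i/\sum_ah_a\chi_a$ for independent $\chi^2_3$ variables $\chi_a$. The reciprocal of the denominator decreases in $\chi_i$, so it is negatively correlated with $\chi_i$. By convexity and $\mathbb E\chi_a^{-1}=1$, its mean is at most $1/\sum_ah_a$.

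Hence $\mathbb Eu_i^2\le9h_i/\sum_ah_a$. Finally, $\nu_1-\nu_i\le\rho_1+\rho_i$.

**Shrink.** The new $W$ is the range of $h(B)^{1/2}G$, where $G$ is a $D\times j''$ standard Gaussian matrix. Let $G_1$ be its first $j'$ rows and $G_2$ the rest. Multiply on the right by the pseudoinverse $G_1^+$ and rescale the columns. The range then contains, for each $a\le j$, the vector

$$e_a+\sum_{i>j'}M_{ia}e_i,\qquad M_{ia}=\sqrt{h_i/h_a}\,(G_2G_1^+)_{ia}.$$

The projector $P$ onto their span vanishes on coordinates $j+1,\dots,j'$. Its last diagonal block is $M(I+M^\top M)^{-1}M^\top\preceq MM^\top$. So the cost is at most

$$\sum_{i>j'}(\nu_1-\nu_i)P_{ii}\le\sum_{i>j'}(\rho_1+\rho_i)\sum_{a\le j}M_{ia}^2 .$$

By [12, Proposition 10.1], $\mathbb E\|G_1^+\|_F^2=j'/(j''-j'-1)$, which is at most 12 for $j\ge8$. Since $h_a\ge h_j$ for $a\le j$, we get $\mathbb E\sum_aM_{ia}^2\le12h_i/h_j$. ∎

### Proof of Lemma 5

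Put

$$b_i=\nu_1-\nu_i,\quad g=b_{j'+1},\quad\beta_i=\max(b_i,g)+\tau_*,\quad Z=\frac{\ell\sqrt{\tau_*}}{s\sqrt j},\quad t_*=(\tau_*/Z)^{2/3}.$$

By (3), $s^2ji^2\le\tau_*\beta_i$ for all $i\le D$. (For $i\le j'$, use (3) at $j'+1$.) Therefore $\sum_i\beta_i^{-1/2}\le Z$.

We will find grid values $\mu,t$ and a move such that

$$\operatorname{tr}\psi(B)\le17Z,\qquad\operatorname{tr}h(B)\le70Z/\tau_*,\qquad c_{\rm move}(B)\le C\tau_* . \tag{11}$$

Then $\Theta_t(B)\le35\ell/(s\sqrt j)\le\bar\Theta_j$. Rounding $C\tau_*$ up to a grid value $\tau$ finishes the proof.

**The grid is large enough.** Write $x\sim y$ if $x/y$ lies between $(nd)^{-C}$ and $(nd)^C$, with $C$ independent of $C_0$ and $C_1$.

The condition $R_k\ge4$ gives $\sigma/n\le s\le10^7n\sigma$. Minimality of $\tau_*$ gives $s^2\le\tau_*(g+\tau_*)\le s^2d^3$. Weyl's inequality gives $400\sigma d^2\le\Gamma-g\le1200\sigma d^2$. Consequently

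$$\tau_*\sim\sigma^2/\Gamma,\qquad t_*\sim\sigma^{4/3}\Gamma^{-1/3}.$$

If $g\le\tau_*$, then $\Gamma\sim\sigma\sim t_*$. If $g>\tau_*$, then $g\ge s/\sqrt2$ and $\Gamma\sim g$. For large $C_0$, the grids therefore have the following properties.

- Every $t'\in[t_*,dt_*]$ has a grid value $t\in[t',2t']$, and $C\tau_*$ can be rounded up in the same way.
- The $\mu$-grid covers $[\nu_1-g,\nu_1]$.
- Its spacing $\varpi=\Gamma/\Pi$ is at most $t_*$ if $g\le\tau_*$, and at most $g/(100d)$ otherwise.

**Case 1: $g\le\tau_*$.** We peel. Let $t'$ solve $\sum_i(t'+b_i)^{-3/2}=Z/\tau_*$. Since $b_1=0$, we have $t'\in[t_*,dt_*]$. Take grid values $t\in[t',2t']$ and $\mu\in[\nu_1,\nu_1+t']$.

Then $h_i=\rho_i^{-3/2}$ and $t'+b_i\le\rho_i\le3(t'+b_i)$. So $\operatorname{tr}h$ lies between $3^{-3/2}Z/\tau_*$ and $Z/\tau_*$.

If $\rho_i\le\tau_*$, then $\psi_i\le\tau_*h_i$. Otherwise $\beta_i\le b_i+2\tau_*\le3\rho_i$. Hence $\operatorname{tr}\psi\le Z+\sqrt3Z$. Since $\rho_1\le\rho_i$, we get $c_{\rm peel}\le2\operatorname{tr}\psi/\operatorname{tr}h\le C\tau_*$.

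**Choice of $\mu$ when $g>\tau_*$.** Let $I=[\nu_1-g/4,\nu_1]$ if $b_{j+1}\ge g/2$, and $I=[\nu_1-3g/4,\nu_1-g/2]$ otherwise. Discard the at most $2d$ grid points of $I$ that are closer than $\varpi$ to an eigenvalue. Some number $n_I\ge g/(8\varpi)$ of points remains.

For each $i$, the average of $|\nu_i-\mu|^{-1/2}$ over these points is at most

$$\frac2{n_I}\sum_{c=1}^{n_I}(c\varpi)^{-1/2}\le12\,g^{-1/2}.$$

So one of them has $\sum_{i\le j'}|\nu_i-\mu|^{-1/2}\le12j'g^{-1/2}$. Fix this $\mu$.

For $i\le j'$ we have $\beta_i\le2g$. For $i>j'$ we have $\mu-\nu_i\ge b_i/4\ge\beta_i/8$. Thus $\operatorname{tr}\psi\le17Z$ for every $t$.

**Case 2: $g>\tau_*$ and $b_{j+1}\ge g/2$.** We peel. Since $\mu\le\nu_1$, we have $t^{-3/2}\le\operatorname{tr}h\le dt^{-3/2}$. So $\operatorname{tr}h=Z/\tau_*$ at some width $t'\in[t_*,dt_*]$. A grid value $t\in[t',2t']$ lowers this trace by a factor of at most $2^{3/2}$.

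For $i>j$ we have $\mu-\nu_i\ge g/4\ge\nu_1-\mu$, so $(\rho_1+\rho_i)h_i\le2\psi_i$. This gives (11).

**Case 3: $g>\tau_*$ and $b_{j+1}<g/2$.** Here $j'>j$, so $j\ge8$ and we may shrink. Since $\nu_j>\mu$, we have $h_j=t^{-3/2}$. Take $t\in[t',2t']$ with $t'=j^{2/3}t_*$. Then $jh_j$ lies between $2^{-3/2}Z/\tau_*$ and $Z/\tau_*$.

For $i>j'$ we have $\mu-\nu_i\ge g/4$. So $\rho_1\le3\rho_i$ and $h_i=\psi_i/\rho_i\le4\psi_i/\tau_*$. Hence

$$\operatorname{tr}h\le j'h_j+68Z/\tau_*\le70Z/\tau_*,\qquad c_{\rm shrink}\le\frac{4\operatorname{tr}\psi}{jh_j}\le C\tau_* .$$

This gives (11) in the last case. ∎

### Proof of Lemma 6

Let $a_p$ and $b_r$ be the eigenvalues of $W^\top\bar AW$ at position $p$ above and position $r$ below the cut $k_+$. Let $a_p^0$ and $b_r^0$ be their initial values. The value of the state equals both

$$\operatorname{tr}(\bar A|_{U_+})+\sum_pa_p\qquad\text{and}\qquad\operatorname{tr}(\bar A|_{U_+\oplus W})-\sum_rb_r .$$

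By interlacing, a transfer to $U_+$ decreases no surviving $a_p$ or $b_r$. Its cost is the total increase of the $b_r$. Likewise, a transfer to $U_-$ increases none of them, and its cost is the total decrease of the $a_p$. So, over the surviving indices,

$$L_1=\sum_p(a_p^0-a_p)_+\quad\text{and}\quad L_2=\sum_r(b_r-b_r^0)_+\quad\text{satisfy}\quad L_1+L_2\le L .$$

At least $p/2$ indices $p'$ lie in $[\lceil p/2\rceil,p]$, and each has $a^0_{p'}-a_{p'}\ge a^0_{\lceil p/2\rceil}-a_p$. Hence $a_p\ge a^0_{\lceil p/2\rceil}-2L_1/p$. In the same way, $b_r\le b^0_{\lceil r/2\rceil}+2L_2/r$. Subtract the two bounds. ∎

## E Proof of Main Theorem

### Privacy

We show that the whole transcript is private: $\tilde A$, the selected candidates and the Gaussian vectors. Fix neighbouring inputs $S,S'$ and a common history. Call a candidate *safe* if its score on $S$ is below $N_j$.

**Scores.** For a safe candidate, Lemma 2(a) gives $\|X'-X\|_X\le5\theta_j$ and $N'\le N+2$. By Lemma 1(a), $\ln\Theta$ and $\ln c_{\rm move}$ change by at most $18\theta_j\le2/N_j$. So its score increases by at most 2.

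An unsafe score is already maximal and cannot increase. By symmetry in $S$ and $S'$, all scores have sensitivity at most 2. The same holds for the pilot score. Thus (F1) applies.

**Samples.** For a safe candidate, apply Lemma 1(b) and (F3). A peel has $\beta=6\sqrt3\,\theta_j$, so its two laws are $(\varepsilon_j,\delta_0)$-close. A shrink has $\beta=6\sqrt{j''}\,\theta_j\le9\theta_1$, so its two laws are $(\varepsilon_1,\delta_0)$-close. A safe pilot has $\beta=5\theta_1$, with the same conclusion as a shrink.

Modify the run on $S$ so that, after an unsafe selection, it samples from the law used on $S'$. There are at most $d$ selections. By (F1), the modification changes the transcript by at most $d\delta_0$ in total variation.

**Composition.** The rank $j$ strictly decreases. After a shrink it is at most $j''-j\le3j/8$, so a shrink is the last move in its dyadic range of ranks. Every run therefore fits one fixed schedule, in which unused slots output nothing:

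- two slots of budget $\varepsilon_1$ for the pilot;
- for each rank $j$ in decreasing order, a selection slot and a peel slot, each of budget $\varepsilon_j$;
- at the end of each dyadic range, one shrink slot of budget $\varepsilon_1$.

The squared budgets sum to at most $C\ln(nd)\,\varepsilon^2/\ell^2$, and at most $3d$ slots use $\delta_0$. For large $C_1$, (F2) with $\delta'=\delta/2$ gives privacy parameters $\varepsilon$ and $\delta/2+4d\delta_0\le\delta$. ∎

### Proof of Lemma 7

Let $S^{(i)}$ be the input with $A_i$ replaced by $\Sigma$, and let $\bar A^{(i)}$ be its mean. For a round of a given transcript, put

$$B^{(i)}=o\,W^\top\bar A^{(i)}W,\qquad H_i=o\,W^\top E_iW,\qquad\text{so that }B=B^{(i)}+H_i/n .$$

Fix a measurable rule for choosing eigenbases. Call $i$ *bad* if either of the following has an entry exceeding $3\sigma$ in absolute value: the matrix $E_i$, or, in some round, $H_i$ written in the eigenbasis of $B^{(i)}$.

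If the transcript is generated from $S^{(i)}$, all these bases are independent of $E_i$. By B.2 and Markov's inequality, $i$ is then bad with probability at most $d^3e^{-q}=10^{-4}/n$. Apply privacy for each fixed dataset, and then average. In the true run, $i$ is bad with probability at most $e\cdot10^{-4}/n+\delta$.

So with probability at least $0.999$ no index is bad. Assume this. Then $\|E_i\|_F\le3\sigma d$, and at every width

$$\|H_i\|_{B^{(i)},t'}\le9\sigma\,\Theta_{t'}(B^{(i)}).$$

Suppose $\Theta_t(B)\le4\bar\Theta_j$, and let $t'=2^at$ with $a\ge0$. If $\Theta_{t'}(B^{(i)})\le16\bar\Theta_j$, then

$$\|B-B^{(i)}\|_{B^{(i)},t'}\le144\,\sigma\bar\Theta_j/n\le1/2 .$$

Lemma 1 then gives $\Theta_{t'}(B^{(i)})\le2\Theta_{t'}(B)\le8\bar\Theta_j$, and hence $\Theta_{t'/2}(B^{(i)})\le16\bar\Theta_j$.

The hypothesis holds for large $a$ by Lemma 1(c). By downward induction it holds at $t'=t$. There $\|H_i\|_{B,t}\le2\cdot9\sigma\cdot8\bar\Theta_j$. Since $B_i-B=H_i-\frac1n\sum_aH_a$, we conclude that $\|B_i-B\|_{B,t}\le288\,\sigma\bar\Theta_j\le R_j/4$. ∎

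### Utility

The sample-size condition says exactly that $R_k\ge4$. Let $\mathcal G$ be the event that all of the following hold:

- the conclusions of Lemmas 3 and 7;
- the bounds on all Laplace variables in (F1);
- $\|G\|_F\le32d$ for the Gaussian matrix of the pilot.

Then $\Pr(\mathcal G)\ge0.995$. On $\mathcal G$, Lemma 2(c) shows that the pilot passes its test with $X=\bar A$. Thus $\|\tilde A-\bar A\|_2\le200\sigma d^2$.

**Step 1: the selected filter is good.** Work on $\mathcal G$. By Lemmas 7 and 2(c), the candidate from Lemma 5 has $X=B$ and score at most 1. So the algorithm does not abort, and it selects a candidate with $\tau\le C\tau_*$ and score at most $3N_j/4$. This candidate has

$$N<N_j,\qquad\Theta_t(X)\le3\bar\Theta_j,\qquad c_{\rm move}(X)\le3\tau .$$

We claim that it also has $X=B$. By Lemmas 2(b) and 1, any iterate to which $T_{t'}$ is applied has $\Theta_{t'}\le\frac87\Theta_t(X)\le4\bar\Theta_j$. If that iterate is $B$, Lemma 7 shows that no sample is clipped, so the next iterate is $B$ again. The first iterate is $B$, and the claim follows.

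**Step 2: bounding $\tau_*$.** Suppose the total cost so far is at most some $L\ge L_0$. Lemmas 3 and 6 give

$$\Big(\frac{\sigma pr}{4\varepsilon n}\Big)^2\le2\mathcal R\,\big(\Delta^W_{p,r}+4L/m\big).$$

For $i>j'$, take $(p,r)=(j,i-j)$ if $o=+$, and $(p,r)=(i-j,j)$ otherwise. Then $\Delta^W_{p,r}=\nu_1-\nu_i$, $m\ge j/8$ and $i-j\ge i/9$. Hence

$$s^2j\,i^2\le\frac Fj\Big(\nu_1-\nu_i+\frac Lj\Big),\qquad F=C\ell^8\mathcal R,$$

where $F$ does not depend on $L$. If $L\ge F$, then $\sqrt{FL}/j$ satisfies (3). So $\tau_*\le\sqrt{FL}/j$.

**Step 3: summing the costs.** Call a round *regular* if its selected candidate has $X=B$ and $c_{\rm move}(B)\le C\sqrt{FL}/j$, with the constant from Step 1. Regularity is decided before the round's Gaussian vectors are drawn. So Lemma 4 applies to regular rounds without conditioning on $\mathcal G$.

Each rank occurs at most once, and there are at most $\ell$ shrinks. The total cost of the regular rounds therefore has expectation at most

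$$C\sqrt{FL}\,\Big(\sum_{j\le k}\frac1j+\ell\Big)\le C\ell\sqrt{FL}.$$

Choose $L=C\ell^2F\ge L_0$ so that this is at most $L/1000$. With probability at least $0.999$, the regular rounds cost at most $L$ in total.

On the intersection of this event with $\mathcal G$, Steps 1 and 2 show by induction that every round is regular. Thus $\mathrm{Ex}_{\bar A}(U)\le L$. Lemma 3 now gives $\mathrm{Ex}_\Sigma(U)\le2L+L_0\le C\ell^{10}\mathcal R$, with probability at least $0.99$. ∎

### Proof of Corollary 3

Divide $\varepsilon$ and $\delta$ by $2J+1$, and keep the same letters for the reduced budgets. Run Algorithm 1 with each guess $2^a\sigma_0$, for $0\le a\le J$. One guess lies in $[\sigma,2\sigma]$; rename it $\sigma$. These changes multiply $\mathcal R$ by at most $4(2J+1)^2$. With probability $0.99$, the event (9) holds and this run has $\mathrm{Ex}_{\bar A}\le L$.

We pass through the $J+1$ outputs, each time comparing the current winner with the next one.

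**One comparison.** To compare projectors $P$ and $P'$, sort the numbers $\xi_i=\langle A_i,P-P'\rangle$. Let $T=\lceil\ell/\varepsilon\rceil$. For $0\le c\le2T$, let $M_c$ be the mean of the order statistics $c+1,\dots,n-2T+c$. Keep $P$ if

$$\#\{c:M_c>0\}+\mathrm{Lap}(1/\varepsilon)>T,$$

and keep $P'$ otherwise. On a neighbouring input, $M_c'\le M_{c+1}$ for $c<2T$, so the count has sensitivity 1. Basic composition over the $2J+1$ steps proves privacy.

**Accuracy.** Write $\|\cdot\|_*$ for the nuclear norm. By B.2, $\langle E_i,Z\rangle$ has $L_q$ norm at most $\sigma\|Z\|_*$ for fixed $Z$. The $J+1$ outputs are jointly private. So the decoupling in the proof of Lemma 7 shows, with probability $0.999$, that all $i$ and all pairs of outputs satisfy

$$|\langle E_i,P-P'\rangle|\le\varrho:=3(J+1)\,\sigma\|P-P'\|_* .$$

Then every $M_c$ is within $4T\varrho/n$ of $\langle\bar A,P-P'\rangle$. With probability $0.999$, all $J$ Laplace variables are smaller than $T$ in absolute value. So the better projector wins unless the two empirical excesses differ by at most $4T\varrho/n$.

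Let $u(P)=\sqrt{\mathrm{Ex}_{\bar A}(P)+L_0}$. By (8), $(\sigma/\varepsilon n)^2\operatorname{tr}\Omega^{-1}\le7\mathcal R$. By (F5), (10) and Lemma 3, $\|\Omega^{1/2}(P-P_*)\|_F^2=y\le10\,u(P)^2$. Cauchy–Schwarz gives

$$\frac\sigma{\varepsilon n}\|P-P_*\|_*\le C\sqrt{\mathcal R}\,u(P).$$

A wrong decision therefore implies $|u(P)-u(P')|\le C(J+1)\ell\sqrt{\mathcal R}$. The final winner has $u\le\sqrt{L+L_0}+C(J+1)^2\ell\sqrt{\mathcal R}$, and Lemma 3 finishes the proof. ∎

## F Proof of Lower Bound

**Proof of Theorem 2.** Let $(p,r)$ attain the maximum in $\mathcal R$, and write $\mathcal E=\mathcal E_{p,r}$. Take $\varsigma=(\mathcal R/m-\Delta_k)_+$.

From now on $\lambda$ denotes the shifted spectrum and $\Delta'$ its $(p,r)$ window gap. Its $k$-th gap is at least $\mathcal R/m$. Before the shift we had $\mathcal R\Delta_{p,r}\le\mathcal E$ and $\mathcal R^2/m\le\mathcal E$. Hence

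$$\mathcal R\Delta'\le2\mathcal E. \tag{12}$$

Let $O$ be Haar distributed on the orthogonal group, with columns $v_a$. Let $\Sigma=\sum_a\lambda_av_av_a^\top$. Put $L=\mathcal R/1000$, and suppose for contradiction that $\mathrm{Ex}=\mathrm{Ex}_\Sigma(U)\le L$ with probability at least $0.99$.

Let $Q=O^\top UU^\top O$. Sums over $(a,b)$ run over $k-p<a\le k<b\le k+r$. Define

$$\xi^i_{ab}=v_a^\top(G_i+G_i^\top)v_b .$$

Given $O$, these are independent $\mathcal N(0,2)$ variables.

Fix a $C^1$ function $\chi$ with values in $[0,1]$ and $|\chi'|\le2$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Below, $\chi$ and $\chi'$ are evaluated at $\mathrm{Ex}/L$.

**An identity.** Rotate $O$ in the $(a,b)$ plane, so that $\dot v_a=v_b$ and $\dot v_b=-v_a$. For fixed $U$,

$$\dot Q_{ab}=Q_{bb}-Q_{aa},\qquad\dot{\mathrm{Ex}}=-2(\lambda_a-\lambda_b)Q_{ab}.$$

The log-likelihood of the data has derivative $\sigma^{-1}(\lambda_a-\lambda_b)\sum_i\xi^i_{ab}$.

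By Haar invariance, $\mathbb E[\chi\,Q_{ab}]$ does not depend on the angle of rotation. We may differentiate under the expectation, because the integrand and its derivative are bounded and the data are Gaussian. Put $y_{ab}=\chi\cdot(\lambda_a-\lambda_b)Q_{ab}$. Summing over $(a,b)$ gives

$$\frac1\sigma\sum_i\mathbb E\langle y,\xi^i\rangle=\mathbb E\Big[\chi\sum_{a,b}(Q_{aa}-Q_{bb})\Big]+\frac2L\,\mathbb E\Big[\chi'\sum_{a,b}(\lambda_a-\lambda_b)Q_{ab}^2\Big].$$

If $\chi>0$, then (F5) gives $x\le2Lm/\mathcal R=m/500$. In that case $\sum_{a,b}(Q_{aa}-Q_{bb})\ge pr-(p+r)x\ge pr/2$.

Also by (F5), $\sum_{a,b}(\lambda_a-\lambda_b)Q_{ab}^2\le\mathrm{Ex}$. So the last term of the identity is at least $-8\Pr[\mathrm{Ex}>L]\ge-0.08$. We conclude that

$$\sum_i\mathbb E\langle y,\xi^i\rangle\ge0.4\,\sigma pr,\qquad\text{and always}\quad\|y\|^2\le Y^2:=2L\Delta'. \tag{13}$$

**The statistical bound.** By Cauchy–Schwarz, the sum in (13) is at most $Y\sqrt{2npr}$. Hence $\sigma^2pr/n\le12.5\,Y^2$.

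**The privacy bound.** Fix $i$. Let $y'$ be computed from a run in which $A_i$ is resampled given $O$. Put $Z=\langle y,\xi^i\rangle$ and $Z'=\langle y',\xi^i\rangle$. Then $\mathbb EZ'=0$ and $\mathbb E|Z'|\le\sqrt2\,Y$. Both $Z$ and $Z'$ have second moment at most $2prY^2$.

For $z>0$, privacy gives

$$\Pr[Z>z]\le e^\varepsilon\Pr[Z'>z]+\min\{\delta,\Pr[Z>z]\},$$

and the same inequality with $(Z,Z')$ replaced by $(-Z',-Z)$. By Chebyshev's inequality, the last term integrates to at most $2Y\sqrt{2pr\delta}$. Integrating both inequalities gives

$$\mathbb EZ\le\sinh(\varepsilon)\,\mathbb E|Z'|+4Y\sqrt{2pr\delta}\le5\varepsilon Y,$$

where we used $pr\le d^2/4$ and $\delta\le\varepsilon^2/d^2$. With (13), this yields $(\sigma pr/\varepsilon n)^2\le157\,Y^2$.

**Conclusion.** Adding the two bounds and using (12),

$$\mathcal E\le170\,Y^2=0.34\,\mathcal R\Delta'\le0.68\,\mathcal E .$$

This is a contradiction. So the success probability is below $0.99$ on average over $O$, and hence for some $O$. ∎
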